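\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb, mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calT}{\mathcal T}
\newcommand{\MR}{\mathscr{MR}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\av}{av}
\def\al{\alpha}
\def\si{\sigma}
\def\la{\lambda}
\def\om{\omega}
\def\eps{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
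\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Maximal regularity and Staffans--Weiss perturbations]{On the stability of maximal regularity under Staffans--Weiss perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We investigate maximal regularity for evolution equations with unbounded feedback on arbitrary Banach spaces. We first prove that it is invariant under every Staffans--Weiss perturbation, that is, under every admissible constant feedback of an $L^\theta$-well-posed linear system, $1\le\theta<\infty$. Second, for $1<\theta<\infty$, we consider feedbacks that depend on time and are admissible at each time. If the unperturbed operator has maximal regularity and the modulus of continuity of the feedback satisfies $\int_0^1(\om(t)/t)^\theta dt<\infty$, then the perturbed equation has maximal $L^q$-regularity for all $1<q<\infty$. For every concave modulus violating this condition we construct a counterexample. Two heat equations illustrate the results. One of them shows that admissibility of the observation operator cannot be weakened to the Weiss resolvent condition.
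\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This work deals with the effect of unbounded feedback on the maximal regularity of a linear evolution equation. The natural class of perturbations for this question is that of Staffans and Weiss \cite{Staf05,W94}, see also \cite{ABE14,HMR15}. It contains the Miyadera--Voigt and Desch--Schappacher perturbations given by admissible operators, and it allows one to change the boundary conditions of a generator. The generation theory for this class is well established, whereas maximal regularity has so far been obtained only under additional assumptions.

We need some terminology in order to describe the results. Let $X,U,Y$ be complex Banach spaces, let $-A$ generate a strongly continuous semigroup $\T$ on $X$, and fix $\tau>0$. The operator $A$ has \emph{maximal regularity}, written $A\in\MR$, if $\T*f\in W^{1,q}(0,\tau;X)$ for all $f\in L^q(0,\tau;X)$. This property depends neither on $\tau$ nor on $q\in(1,\infty)$, and it forces $\T$ to be analytic \cite{D00}. For $\theta\in[1,\infty)$, operators $C\in\calL(D(A),Y)$ and $B\in\calL(U,X_{-1})$ are \emph{$L^\theta$-admissible} if
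\begin{equation}\label{adm}
\|C\T(\cdot)x\|_{L^\theta(0,1;Y)}\le\gamma\|x\|,\qquad
\Big\|\int_0^1\T_{-1}(t)Bu(t)\,dt\Big\|_X\le\gamma\|u\|_{L^\theta(0,1;U)}
\end{equation}
for all $x\in D(A)$ and all $u$. Here the index $-1$ refers to the extrapolation space. A transfer function is an $\calL(U,Y)$-valued function $H$ on a right half-plane such that $H(\la)-H(\mu)=C[(\la+A_{-1})^{-1}-(\mu+A_{-1})^{-1}]B$. The system $(A,B,C,H)$ is \emph{$L^\theta$-well-posed} if \eqref{adm} holds and the input-output map $\mathcal F$ with symbol $H$ is $L^\theta$-bounded on bounded intervals. An operator $K\in\calL(Y,U)$ is an \emph{admissible feedback} if $\Id-K\mathcal F$ has a causal inverse with the same property. In this case the feedback law $u=Ky$ produces a new $L^\theta$-well-posed system, from which the feedback $-K$ recovers the original one. Its generator $-A^K$ is determined by
\begin{equation}\label{closed-loop}
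(\la+A^K)^{-1}=(\la+A)^{-1}+(\la+A_{-1})^{-1}B\,(\Id-KH(\la))^{-1}K\,C(\la+A)^{-1},
\end{equation}
and both $H$ and $(\Id-KH)^{-1}$ are bounded on a right half-plane \cite[Chapters 4 and 7]{Staf05}. One calls $A^K$ a \emph{Staffans--Weiss perturbation} of $A$.

Amansag, Bounit, Driouich and Hadd \cite{ABDH18,ABDH20} studied whether $A\in\MR$ implies $A^K\in\MR$. They showed that analyticity is preserved. They obtained maximal regularity in UMD spaces under additional $\mathcal R$-boundedness conditions, and in general spaces under an additional condition on the Dirichlet operator. Boundary feedback with a bounded observation in UMD spaces is treated in \cite{LPT22}, and perturbations acting in fractional and interpolation scales in \cite{HHK06,KW01}. In Theorem \ref{main1} we prove that no additional assumption is needed: for all Banach spaces, all $\theta\in[1,\infty)$ and every Staffans--Weiss perturbation,
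\[
A\in\MR\quad\Longleftrightarrow\quad A^K\in\MR .
\]

In the non-autonomous case, our starting point is the work of El Mennaoui, Hadd and Kharou \cite{EHK22}. They proved that maximal $L^q$-regularity, in a range of exponents $q$, is stable under non-autonomous Miyadera--Voigt perturbations, and they deduced the invariance of admissible observation operators. Their perturbations leave the domain fixed. Their unperturbed family has, up to bounded terms, a modulus of continuity $\om$ that satisfies, for some exponent $\theta>1$, the $\theta$-Dini condition
\begin{equation}\label{dini}
\int_0^1\Big(\frac{\om(t)}{t}\Big)^\theta dt<\infty .
\end{equation}
A time-dependent feedback $K(t)$ makes the domain move. For moving domains, maximal regularity has mainly been studied in UMD spaces under $\mathcal R$-boundedness assumptions \cite{F18,PS06}, and for forms on Hilbert spaces \cite{AE16,DZ17,HO15}.

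It turns out that \eqref{dini}, with the exponent of well-posedness, is exactly the condition that a feedback has to satisfy. Let $1<\theta<\infty$, let the system be $L^\theta$-well-posed with $A\in\MR$, and let each $K(t)$ be an admissible feedback. We prove in Corollary \ref{cor-dini} that $A^{K(\cdot)}$ has maximal $L^q$-regularity for all $q\in(1,\infty)$ if the modulus of continuity of $K(\cdot)$ satisfies \eqref{dini}. Conversely, Theorem \ref{sharp} provides one such system for which every concave modulus violating \eqref{dini} admits a scalar feedback that destroys maximal $L^q$-regularity for every $q$.

Corollary \ref{cor-dini} follows from Theorem \ref{main2}. That theorem also covers inhomogeneous boundary data, power weights in \eqref{adm}, and relatively continuous unperturbed families whose frozen systems satisfy the above assumptions. When there is no feedback, it reduces to the theorem of Arendt, Chill, Fornaro and Poupaud \cite{ACFP07}.

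The proofs rest on reading admissibility as a trace theorem. An $L^\theta$-admissible observation operator maps the space of maximal regularity into a Triebel--Lizorkin space $F^{1-1/\theta}_{q,\theta}$ in time. An $L^\theta$-admissible control operator allows one to lift inputs from the same space. The feedback loop can be closed in this space, because its multiplier theory needs no geometric assumption. The appearance of Triebel--Lizorkin spaces for parabolic boundary data is due to Weidemaier \cite{Wei02} and to Denk, Hieber and Pr\"uss \cite{DHP07}, for differential operators. Treating time-dependent coefficients as multipliers of a space of fractional order is an idea found in \cite{AE16,DHP07,DZ17}. The new point is that admissibility alone supplies both trace theorems.

Section \ref{sec:2} contains the material on boundary systems. The trace theorems are proved in Section \ref{sec:3}. Sections \ref{sec:4} and \ref{sec:5} treat autonomous and non-autonomous perturbations, respectively. Two heat equations are discussed in Section \ref{sec:6}.

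\section{Preliminaries on boundary systems and feedback}\label{sec:2}

Unless stated otherwise, we fix
\[
\theta\in(1,\infty),\qquad \al\in(0,1),\qquad \si:=1-\al .
\]
The situation of Section \ref{sec:1} corresponds to $\al=1/\theta$. The symbol $\lesssim$ denotes an inequality up to a constant. We use a variant of Greiner's setting \cite{Gr87}, with a fourth Banach space $Z$.

\begin{definition}
Let $J,L\in\calL(Z,X)$, $G\in\calL(Z,U)$ and $M\in\calL(Z,Y)$. We call $\Sigma=(J,L,G,M)$ a \emph{boundary system} if $G$ is surjective, $J$ is injective on $\ker G$, and the operator
\[
AJ\zeta:=L\zeta\quad(\zeta\in\ker G),\qquad D(A):=J(\ker G),
\]
is such that $-A$ generates a strongly continuous analytic semigroup $\T$ on $X$.
\end{definition}

In applications, $J$ is usually an inclusion, $L$ a differential operator and $G$ a boundary operator. For $\la\in\rho(-A)$, the map $(\la J+L,G):Z\to X\times U$ is an isomorphism. We write its inverse as $(f,u)\mapsto R_\la f+D_\la u$. Then
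\begin{equation}\label{identities}
\begin{gathered}
\Id_Z=R_\la(\la J+L)+D_\la G,\qquad JR_\la=(\la+A)^{-1},\\
D_\la-D_\mu=(\mu-\la)R_\la JD_\mu .
\end{gathered}
\end{equation}
The observation operator, the control operator and the transfer function of $\Sigma$ are
\[
C:=MR_\la(\la+A),\qquad B:=(\la+A_{-1})JD_\la,\qquad H(\la):=MD_\la .
\]
The first two do not depend on $\la$.

\begin{remark}\label{realization}
Every system $(A,B,C,H)$ with an analytic semigroup arises in this way. Take $Z:=\{(x,u)\in X\times U:A_{-1}x-Bu\in X\}$ with the graph norm, fix a large $\mu$, and set
\begin{gather*}
J(x,u):=x,\qquad L(x,u):=A_{-1}x-Bu,\qquad G(x,u):=u,\\
M(x,u):=C\big(x-(\mu+A_{-1})^{-1}Bu\big)+H(\mu)u .
\end{gather*}
This is why we do not require $J$ to be injective on all of $Z$.
\end{remark}

\begin{definition}\label{def-adm}
A boundary system $\Sigma$ is \emph{$(\al,\theta)$-admissible} if $H$ is bounded on a right half-plane and, for all $x$ and $u$,
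\begin{equation}\label{weighted}
\begin{gathered}
\int_0^1\|t^\al C\T(t)x\|^\theta\,\frac{dt}{t}\lesssim\|x\|^\theta,\\
\Big\|\int_0^1\T_{-1}(t)Bu(t)\,dt\Big\|_X^\theta\lesssim\int_0^1\|t^\al u(t)\|^\theta\,\frac{dt}{t}.
\end{gathered}
\end{equation}
An operator $K\in\calL(Y,U)$ is a \emph{feedback for $\Sigma$} if $Q(\la):=(\Id-KH(\la))^{-1}$ exists and is uniformly bounded on a right half-plane. We then put $\Sigma^K:=(J,L,G-KM,M)$, and we mark the objects attached to $\Sigma^K$ by the superscript $K$.
\end{definition}

For $\al=1/\theta$, condition \eqref{weighted} is \eqref{adm}. Thus an $L^\theta$-well-posed system with an analytic semigroup is $(1/\theta,\theta)$-admissible, and each of its admissible feedbacks is a feedback in the above sense. Other values of $\al$ give the weighted admissibility studied in \cite{HK07}.

\begin{lemma}\label{normal}
Let $\Sigma$ be $(\al,\theta)$-admissible and let $K$ be a feedback for $\Sigma$. Then $\Sigma^K$ is a boundary system. After replacing $L$ by $L+wJ$ with $w$ large, there is a closed sector $\Lambda=\{0\}\cup\{|\arg\la|\le\beta\}$, with $\pi/2<\beta<\pi$, on which $Q$ exists and is bounded and on which
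\begin{equation}\label{RK}
R^K_\la=R_\la+D_\la Q(\la)KMR_\la,\qquad D^K_\la=D_\la Q(\la).
\end{equation}
Moreover, both $\Sigma$ and $\Sigma^K$ satisfy
\begin{equation}\label{pointwise}
(1+|\la|)\|JR_\la\|+(1+|\la|)^\si\|MR_\la\|+(1+|\la|)^\al\|JD_\la\|+\|H(\la)\|\lesssim1
\end{equation}
for $\la\in\Lambda$ and, for $x\in X$ and finitely supported sequences $(u_j)$ in $U$,
\begin{equation}\label{discrete}
\sum_{j\ge0}\|2^{j\si}MR_{2^j}x\|^\theta\lesssim\|x\|^\theta,\qquad
\Big\|\sum_{j\ge0}2^{j\al}JD_{2^j}u_j\Big\|^\theta\lesssim\sum_{j\ge0}\|u_j\|^\theta .
\end{equation}
\end{lemma}

\begin{proof}
The shift multiplies $\T(t)$ by $e^{-wt}$ and leaves $B$ and $C$ unchanged. Choose $w$ so that $\T$ is exponentially stable and $H,Q$ are bounded on the closed right half-plane. By analyticity, $\|C\T(t)\|$ and $\|\T_{-1}(t)B\|_{\calL(U,X)}$ decay exponentially for $t\ge1$. Hence \eqref{weighted} holds on $(0,\infty)$. We have
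\begin{align*}
2^{j\si}MR_{2^j}x&=\int_0^\infty(2^jt)^\si e^{-2^jt}\;t^\al C\T(t)x\,\frac{dt}{t},\\
\sum_j2^{j\al}JD_{2^j}u_j&=\int_0^\infty\T_{-1}(t)Bu(t)\,dt,\quad\text{where}\quad t^\al u(t)=\sum_j(2^jt)^\al e^{-2^jt}u_j .
\end{align*}
Both scalar kernels have uniformly bounded sums in $j$ and uniformly bounded integrals with respect to $dt/t$. So Schur's test gives \eqref{discrete}.

The same formulas, with a single number $\mu\ge1$ in place of $2^j$, give $\|MR_\mu\|\lesssim\mu^{-\si}$ and $\|JD_\mu\|\lesssim\mu^{-\al}$. For $\beta$ close to $\pi/2$, analyticity gives the bound for $JR_\la$ on $\Lambda$. The next two bounds in \eqref{pointwise} follow by taking $\mu=1+|\la|$ in
\[
MR_\la=MR_\mu(\mu+A)(\la+A)^{-1},\qquad JD_\la=(\mu+A)(\la+A)^{-1}JD_\mu .
\]
By \eqref{identities}, $H'(\la)=-MR_\la JD_\la=O((1+|\la|)^{-1})$. Integrating along circular arcs, we get $\|H(\la)-H(\pm i|\la|)\|\lesssim\beta-\pi/2$ for $\pi/2\le\pm\arg\la\le\beta$. Thus $H$ is bounded on $\Lambda$. After decreasing $\beta$, a Neumann series shows that $Q$ exists and is bounded on $\Lambda$.

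The vector $\zeta=R_\la f+D_\la u$ satisfies $(G-KM)\zeta=g$ if and only if $u=Q(\la)(g+KMR_\la f)$. So $(\la J+L,G-KM)$ is invertible, with inverse given by \eqref{RK}. Since $MR_\la^K=(\Id+H(\la)Q(\la)K)MR_\la$, the estimates \eqref{pointwise} and \eqref{discrete} pass to $\Sigma^K$.

For $x\in D(A)$ we have $\|MR_\la x\|=O(\la^{-1})$ as $\la\to\infty$, and hence $\la JR^K_\la x\to x$. By \eqref{pointwise}, this convergence extends to all $x\in X$. In particular $J(\ker(G-KM))$ is dense. If $(G-KM)\zeta=0$ and $J\zeta=0$, then $\zeta=R^K_\la L\zeta$ for all $\la>0$. Therefore $L\zeta=\lim\la JR^K_\la L\zeta=0$, and $\zeta=0$. So $A^K$ is well defined and densely defined, and $-A^K$ generates an analytic semigroup by \eqref{pointwise}.
\end{proof}

We call a boundary system \emph{normalized} if it satisfies \eqref{pointwise} and \eqref{discrete}. By \eqref{RK}, the operator $A^K$ agrees with that of \eqref{closed-loop}.

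\begin{remark}\label{only-resolvent}
Apart from \eqref{discrete}, the proof uses \eqref{weighted} only through the bounds $\|MR_\mu\|\lesssim\mu^{-\si}$ and $\|JD_\mu\|\lesssim\mu^{-\al}$ for large real $\mu$. This part of the proof also works for $\al=1$ and $\si=0$.
\end{remark}

We finish with the usual operational notation. A function on an interval $I=(a,b)\subset(0,\tau)$ is extended by zero to $(-\infty,a]$, and $\partial$ denotes the distributional derivative on $(-\infty,b)$. Let $N$ be an operator-valued holomorphic function on $\operatorname{Re}\la>0$ with $\|N(\la)\|\lesssim(1+|\la|)^n$. Let $\kappa$ be the inverse Laplace transform of $(1+\la)^{-n-2}N(\la)$. It is continuous and vanishes on $(-\infty,0]$. For integrable $g$ we put
\[
N(\partial)g:=(1+\partial)^{n+2}(\kappa*g),\qquad N(\partial)\partial^kg:=\partial^kN(\partial)g .
\]
This does not depend on $n$, it is continuous from $L^1$ into distributions, and $N\mapsto N(\partial)$ is multiplicative. Consequently, for a normalized system, the problem $\partial Jz+Lz=f$, $Gz=g$ has exactly one solution among such distributions, namely $z=R(\partial)f+D(\partial)g$.

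\section{The time regularity of admissible inputs and outputs}\label{sec:3}

In this section $q\in(1,\infty)$ and $I=(a,b)\subset(0,\tau)$. We write $\|\cdot\|_q$ for the norm of $L^q(I)$. All constants are independent of $I$.

For a function $g$ with values in a Banach space $E$, let $g^\star(t):=\sup_{h>0}h^{-1}\int_{t-h}^t\|g\|$. For a sequence $(e_j)_{j\ge0}$ of non-negative functions, put
\[
[e_j]_q:=\Big\|\Big(\sum_{j\ge0}(2^{j\si}e_j)^\theta\Big)^{1/\theta}\Big\|_q .
\]
Since $1<q,\theta<\infty$, the Fefferman--Stein inequality \cite{FS71} gives
\begin{equation}\label{FS}
[e_j^\star]_q\lesssim[e_j]_q .
\end{equation}

\begin{definition}
For $g\in L^1(I;E)$ and $j\ge0$, let
\[
\osc_jg(t):=2^j\int_0^{2^{-j}}\|g(t)-g(t-h)\|\,dh,\qquad
Sg:=\Big(\sum_{j\ge0}(2^{j\si}\osc_jg)^\theta\Big)^{1/\theta}.
\]
We denote by $\F_q(I;E)$ the Banach space of all $g$ with $\|g\|_{\F_q}:=\|g\|_q+\|Sg\|_q<\infty$.
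\end{definition}

This is a one-sided version of the description of $F^\si_{q,\theta}$ by means of differences. We shall use nothing but the definition.

For a continuous operator-valued function $k$ on $[0,\tau]$, we write
\[
\osc_j^\circ k:=\osc_j(k-k(0)),\qquad S^\circ k:=S(k-k(0)),
\]
computed on $(0,\tau)$. On $I$ we have the product rule
\begin{equation}\label{leibniz}
\osc_j(kg)\le\big(\sup\nolimits_I\|k\|\big)\osc_jg+(\osc_j^\circ k)\,\|g\| .
\end{equation}
Indeed, $k(t)g(t)-k(t-h)g(t-h)$ equals $k(t-h)(g(t)-g(t-h))+(k(t)-k(t-h))g(t)$ if $t-h\in I$, and it equals $k(t)(g(t)-g(t-h))$ otherwise. In particular, multiplication by a Lipschitz function is bounded on $\F_q$.

Part (iii) of the next lemma is a form of the known multiplier theorem for vector-valued Triebel--Lizorkin spaces, see \cite{BK05}. We include a proof adapted to our definition.

\begin{lemma}\label{decomp}
\begin{itemize}
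\item[{\rm(i)}] Let $g_j\in W^{1,q}(I;E)$ with $g_j(a)=0$, and put $e_j:=\|g_j\|+2^{-j}\|\dot g_j\|$. If $[e_j]_q<\infty$, then $g=\sum_{j\ge0}g_j$ converges in $L^q$ and $\|g\|_{\F_q}\lesssim[e_j]_q$.
\item[{\rm(ii)}] Every $g\in\F_q(I;E)$ has such a decomposition with $[e_j]_q\lesssim\|g\|_{\F_q}$.
\item[{\rm(iii)}] Let $E_1$ be a Banach space, and let $N:\Lambda\to\calL(E,E_1)$ be bounded and holomorphic, where $\Lambda$ is a sector as in Lemma \ref{normal}. Then $N(\partial)$ is bounded from $\F_q(I;E)$ to $\F_q(I;E_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i) we have $\|g_j\|_q\le2^{-j\si}[e_j]_q$ and
\[
\osc_ng_j\le2\min\{1,2^{j-n}\}\,e_j^\star\quad\text{a.e.}
\]
The sequence $(2^{m\si}\min\{1,2^{-m}\})_{m\in\mathbb Z}$ is summable. So (i) follows from Young's inequality in $\ell^\theta$ and \eqref{FS}.

We prove (ii) and (iii) together. Choose $\varphi\in C_c^\infty(0,\frac12)$ with $\int\varphi=1$ and $\int t\varphi(t)\,dt=0$. Put $\psi(t):=\int_{t/2}^t\varphi$. Then $\psi\in C_c^\infty(0,1)$ and $\int\psi=0$. Write $\varphi_j:=2^j\varphi(2^j\cdot)$ and $\psi_j:=2^j\psi(2^j\cdot)$, and define
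\[
g_0:=\varphi*g,\qquad g_j:=(\varphi_j-\varphi_{j-1})*g=2^{-j}\partial(\psi_j*g)\quad(j\ge1).
\]
Then $g=\sum_jg_j$ in $L^q$. For $j\ge1$ put $v_j:=(1+2^{-j}\partial)^4(\psi_j*g)$. This is the convolution of $g$ with a function of integral zero, supported in $(0,2^{-j})$ and of size $O(2^j)$. Hence $\|v_j\|\lesssim\osc_jg$. For $n\in\{0,1\}$,
\[
(2^{-j}\partial)^nN(\partial)g_j=N_{j,n}(\partial)v_j,\qquad N_{j,n}(\la):=N(\la)\frac{(2^{-j}\la)^{n+1}}{(1+2^{-j}\la)^4}.
\]
Moving the contour to $\partial\Lambda$, we see that the inverse Laplace transform $\kappa_{j,n}$ of $N_{j,n}$ satisfies
\[
\|\kappa_{j,n}(t)\|\lesssim2^j\int_0^\infty e^{-|\cos\beta|\,2^jt\rho}\frac{\rho\,d\rho}{(1+\rho)^3}\lesssim\frac{2^j}{(1+2^jt)^2}\qquad(t>0).
\]
The last function is decreasing and has integral one. Therefore
\[
\|N(\partial)g_j\|+2^{-j}\|\partial N(\partial)g_j\|\lesssim(\osc_jg)^\star\qquad(j\ge1).
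\]
For $j=0$ all derivatives can be put on $\varphi$, so the left-hand side is at most a constant times $\|g\|_1$. All these functions are smooth and vanish on $(-\infty,a]$. For $N=\Id$, we now obtain (ii) from \eqref{FS}. For general $N$, we obtain (iii) from \eqref{FS} and (i), since $N(\partial)g=\sum_jN(\partial)g_j$.
\end{proof}

The space of maximal regularity of a boundary system is
\[
{\rm MR}_q(I):=\{z\in L^q(I;Z):Jz\in W^{1,q}(I;X),\ Jz(a)=0\},
\]
with norm $\|z\|_q+\|\partial Jz\|_q$. The following two propositions are the trace theorems announced in the introduction. Neither of them requires maximal regularity.

\begin{proposition}\label{trace}
Let $\Sigma$ be normalized. There is $c>0$ such that for every $z\in{\rm MR}_q(I)$ there are functions $e_j\ge0$ with $[e_j]_q\le c\|z\|_{{\rm MR}_q}$ and
\begin{equation}\label{trace-est}
\osc_j(Mz)\le e_j+c\,\osc_j(Gz)\quad\text{a.e.}\qquad(j\ge0).
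\end{equation}
In particular, $\|Mz\|_{\F_q}\lesssim\|z\|_{{\rm MR}_q}+\|Gz\|_{\F_q}$.
\end{proposition}

\begin{proof}
Put $x:=Jz$ and $C_j:=2^{j\si}MR_{2^j}$. Let $0<h<2^{-j}$ and $\zeta:=z(t)-z(t-h)$. The first identity in \eqref{identities}, with $\la=2^j$, gives
\[
M\zeta=2^{-j\si}\Big(2^j\int_{t-h}^tC_j\dot x(s)\,ds+C_jLz(t)-C_jLz(t-h)\Big)+H(2^j)G\zeta .
\]
Taking norms and averaging over $h$, we obtain \eqref{trace-est} with
\[
e_j:=2^{-j\si}\big((C_j\dot x)^\star+2(C_jLz)^\star\big).
\]
Now use \eqref{FS}, and then apply the first estimate in \eqref{discrete} to the vectors $\dot x(t)$ and $Lz(t)$ for each fixed $t$. This yields $[e_j]_q\lesssim\|\dot x\|_q+\|Lz\|_q$.
\end{proof}

\begin{proposition}\label{lift}
Let $\Sigma$ be normalized. For every $g\in\F_q(I;U)$ there is $z\in{\rm MR}_q(I)$ with $Gz=g$ and $\|z\|_{{\rm MR}_q}\lesssim\|g\|_{\F_q}$.
\end{proposition}

\begin{proof}
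Take $g_j$ and $e_j$ from Lemma \ref{decomp}(ii), and let $z_{m,n}:=\sum_{j=m}^nD_{2^j}g_j$. Since $LD_\la=-\la JD_\la$ and $\al+\si=1$, we have
\[
Lz_{m,n}=-\sum_{j=m}^n2^{j\al}JD_{2^j}\big(2^{j\si}g_j\big),\qquad
\partial Jz_{m,n}=\sum_{j=m}^n2^{j\al}JD_{2^j}\big(2^{j\si}2^{-j}\dot g_j\big).
\]
The second estimate in \eqref{discrete}, applied at each time, gives
\[
\|Lz_{m,n}\|+\|\partial Jz_{m,n}\|\lesssim\Big(\sum_{j=m}^n(2^{j\si}e_j)^\theta\Big)^{1/\theta}.
\]
Moreover $Gz_{m,n}=\sum_{j=m}^ng_j$, and $\|\zeta\|_Z\lesssim\|L\zeta\|+\|G\zeta\|$ by \eqref{identities} with $\la=0$. By dominated convergence, $(z_{0,n})_n$ is a Cauchy sequence in ${\rm MR}_q(I)$. Its limit has the required properties.
\end{proof}

\section{The stability of maximal regularity under autonomous Staffans--Weiss perturbations}\label{sec:4}

We equip
\[
\E_q(I):=\{z\in{\rm MR}_q(I):Gz\in\F_q(I;U),\ Mz\in\F_q(I;Y)\}
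\]
with the sum of the three norms. This Banach space does not involve $L$, and it does not change if $G$ is replaced by $G-KM$.

\begin{theorem}\label{frozen}
Let $\Sigma$ be an $(\al,\theta)$-admissible boundary system, let $K$ be a feedback for $\Sigma$, and let $q\in(1,\infty)$. The following assertions are equivalent.
\begin{itemize}
\item[{\rm(i)}] $A\in\MR$.
\item[{\rm(ii)}] $A^K\in\MR$.
\item[{\rm(iii)}] For every interval $I\subset(0,\tau)$, the map $z\mapsto(\partial Jz+Lz,\,(G-KM)z)$ is an isomorphism from $\E_q(I)$ onto $L^q(I;X)\times\F_q(I;U)$, and its inverse is bounded independently of $I$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{leibniz}, multiplication by $e^{\pm wt}$ is bounded on all the spaces involved. So we may perform the shift of Lemma \ref{normal}.

Assume (i). Then $R(\partial)$ is bounded from $L^q(I;X)$ to ${\rm MR}_q(I)$. Since $GR(\partial)=0$, Proposition \ref{trace} shows that it is bounded into $\E_q(I)$.

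Next let $u\in\F_q(I;U)$, and let $z_u$ be its lifting from Proposition \ref{lift}. By \eqref{identities},
\[
D(\partial)u=z_u-R(\partial)(\partial Jz_u+Lz_u).
\]
Hence $D(\partial)$ is bounded from $\F_q(I;U)$ to ${\rm MR}_q(I)$. Since $GD(\partial)u=u$, Proposition \ref{trace} shows that it is bounded into $\E_q(I)$ as well.

By \eqref{RK}, the unique distributional solution of $\partial Jz+Lz=f$, $(G-KM)z=g$ is
\[
z=R(\partial)f+D(\partial)\,Q(\partial)\big(g+KMR(\partial)f\big).
\]
The operator $Q(\partial)$ is bounded on $\F_q(I;U)$ by Lemma \ref{decomp}(iii). Thus $\|z\|_{\E_q}\lesssim\|f\|_q+\|g\|_{\F_q}$, which proves (iii).

Taking $g=0$ shows that (iii) implies (ii). Finally, the argument above used only that $\Sigma$ and $\Sigma^K$ are normalized and that $Q$ is bounded on $\Lambda$. We have $\Sigma=(\Sigma^K)^{-K}$, and $(\Id+KH^K)^{-1}=\Id-KH$ is bounded on $\Lambda$. We may therefore exchange the two systems, and so (ii) implies (i).
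\end{proof}

We can now prove our first main result, which includes the endpoint $\theta=1$.

\begin{theorem}\label{main1}
Let $\theta\in[1,\infty)$, let $(A,B,C,H)$ be an $L^\theta$-well-posed system on arbitrary Banach spaces, and let $K$ be an admissible feedback. Then $A\in\MR$ if and only if $A^K\in\MR$.
\end{theorem}

\begin{proof}
As $A$ is in turn a Staffans--Weiss perturbation of $A^K$, one implication suffices. Let $A\in\MR$. Then $\T$ is analytic and Remark \ref{realization} applies. For $\theta>1$, the result is Theorem \ref{frozen} with $\al=1/\theta$.

Let $\theta=1$. Taking Laplace transforms in \eqref{adm}, we get $\|MR_\mu\|\lesssim1$ and $\|JD_\mu\|\lesssim\mu^{-1}$ for large $\mu$. By Remark \ref{only-resolvent}, we may assume that $\T$ and $\T^K$ are analytic and exponentially stable and that \eqref{RK} holds. Since $Q(\la)KMR_\la=KMR^K_\la$, we have on $(0,\tau)$
\begin{equation}\label{L1-formula}
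\T^K*f=\T*f+JD(\partial)u,\qquad u:=KMR^K(\partial)f .
\end{equation}

We first show that $\|u\|_q\lesssim\|f\|_q$. Let $\kappa(t):=KC^K\T^K(t)$ for $t>0$. The closed-loop system is $L^1$-well-posed with observation operator $C^K$, and $\T^K$ is analytic. Hence
\[
\int_0^\infty\|\kappa(t)x\|\,dt\lesssim\|x\|,\qquad \|\kappa(t)\|+t\|\kappa'(t)\|\lesssim t^{-1}.
\]
The integrable kernels $\kappa_\eps(t):=\kappa(t+\eps)\mathbf 1_{\{t>0\}}$ satisfy these bounds uniformly in $\eps>0$. By the first bound, convolution with $\kappa_\eps(-\cdot)^*$ is uniformly bounded from $L^\infty(\R;U^*)$ to $L^\infty(\R;X^*)$. The vector-valued Calder\'on--Zygmund theorem \cite[Section 5.6]{Gra14} states that an $L^\infty$-bounded convolution operator whose kernel satisfies the second bound is bounded on $L^p$ for $1<p<\infty$, with a norm controlled by $p$ and the two constants. We take $p=q'$ and dualize, which gives $\|\kappa_\eps*f\|_q\lesssim\|f\|_q$. For $f\in L^q(0,\tau;D(A^K))$ we have $\kappa_\eps*f\to u$ as $\eps\to0$. The claim follows by density.

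Next, \eqref{identities} gives $JD_\la=(\la+A)^{-1}\mu JD_\mu+A(\la+A)^{-1}JD_\mu$. For $v\in C_c^\infty(0,\tau;U)$, the maximal regularity of $A$ therefore implies
\[
\|\partial JD(\partial)v\|_q\lesssim\|\mu JD_\mu v\|_q+\|JD_\mu\dot v\|_q\lesssim\|v\|_q+\mu^{-1}\|\dot v\|_q .
\]
Let $\mu\to\infty$. By density, $JD(\partial)$ maps $L^q(0,\tau;U)$ into $W^{1,q}(0,\tau;X)$. Now \eqref{L1-formula} shows that $A^K\in\MR$.
\end{proof}

\section{The stability of maximal regularity under non-autonomous Staffans--Weiss perturbations}\label{sec:5}

We keep $J$, $G$ and $M$ fixed, and we let $L$ and $K$ depend on time. Our assumptions are the following.
\begin{itemize}
\item[{\bf(H1)}] For each $t\in[0,\tau]$, $\Sigma(t):=(J,L(t),G,M)$ is an $(\al,\theta)$-admissible boundary system whose operator $A(t)$ belongs to $\MR$. The map $L(\cdot):[0,\tau]\to\calL(Z,X)$ is bounded, strongly measurable and relatively continuous. The last condition means that for every $\eps>0$ there are $h,\eta>0$ with
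\[
\|L(t)\zeta-L(s)\zeta\|\le\eps\|\zeta\|_Z+\eta\|J\zeta\|\qquad(\zeta\in Z,\ |t-s|\le h).
\]
\item[{\bf(H2)}] For each $t\in[0,\tau]$, $K(t)$ is a feedback for $\Sigma(t)$. The map $K(\cdot):[0,\tau]\to\calL(Y,U)$ is continuous, and $S^\circ K\in L^r(0,\tau)$ for some $r\in(1/\si,\infty]$.
\end{itemize}
The constants of the frozen systems need not be uniform in $t$. We put $\delta:=\si-1/r>0$ and
\[
\calA(t):=A(t)^{K(t)},\qquad D(\calA(t))=J\big(\ker(G-K(t)M)\big).
\]

\begin{definition}
The family $\calA(\cdot)$ has \emph{maximal $L^q$-regularity}, written $\calA(\cdot)\in\MR_q(0,\tau)$, if for every interval $(a,b)\subset(0,\tau)$ and every $f\in L^q(a,b;X)$ there is exactly one $x\in W^{1,q}(a,b;X)$ with $x(a)=0$ and
\begin{equation}\label{nCP}
x(t)\in D(\calA(t)),\qquad \dot x(t)+\calA(t)x(t)=f(t)\qquad\text{for a.e. }t.
\end{equation}
\end{definition}

We need two embeddings of Sobolev type.

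\begin{lemma}\label{embedding}
Assume {\bf(H2)}. Let $q\in(1,\infty)$ with $q\le r$, and let $1/\tilde q=1/q-1/r$.
\begin{itemize}
\item[{\rm(i)}] We have $\osc_j^\circ K\lesssim2^{-j\delta}$ on $(0,\tau)$.
\item[{\rm(ii)}] Let $y\in L^q(I;Y)$, $F\in L^q(I)$ and $c\ge0$ satisfy $\osc_jy\le2^{-j\si}F+c\,2^{-j\delta}\|y\|$ for all $j\ge0$. Then $y\in L^{\tilde q}(I;Y)$.
\item[{\rm(iii)}] We have $\|y\|_{\tilde q}\lesssim|I|^\delta\|y\|_{\F_q}$ for $y\in\F_q(I;Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\av_jg(t):=2^j\int_{t-2^{-j}}^tg$. Then
\[
2(\av_{j+1}g-\av_jg)(t)=\av_{j+1}g(t)-\av_{j+1}g(t-2^{-j-1}).
\]
Writing the right-hand side as a double average of differences, we find
\begin{equation}\label{averages}
\|\av_{j+1}g-\av_jg\|\le\av_{j+1}(\osc_jg)\le2\av_j(\osc_jg).
\end{equation}
For $g=K-K(0)$, H\"older's inequality bounds this by $2\cdot2^{-j\delta}\|S^\circ K\|_r$. Summing, we get $\|g-\av_jg\|\lesssim2^{-j\delta}$, and then $\|g(t)-g(t-2^{-j-1})\|\lesssim2^{-j\delta}$. Expanding an increment in base two shows that $K$ is $\delta$-H\"older continuous. This proves (i).

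For (ii), apply \eqref{averages} to $g=\|y\|$, and put $m_j:=\|\av_jg\|_{\tilde q}$. By Young's inequality, $\av_j$ maps $L^q$ to $L^{\tilde q}$ with norm at most $2^{j/r}$. Hence
\[
m_j\le2^{j/r}\|y\|_q,\qquad m_{j+1}\le(1+2c\,2^{-j\delta})\,m_j+2\cdot2^{-j\delta}\|F\|_q .
\]
Iteration and Fatou's lemma give, with a constant depending on $c$,
\[
\|y\|_{\tilde q}\lesssim2^{n/r}\|y\|_q+2^{-n\delta}\|F\|_q\qquad(n\ge0).
\]

For (iii), use this estimate with $c=0$ and $F=Sy$. If $|I|>\frac12$, take $n=0$. Otherwise choose $n$ with $2|I|\le2^{-n}<4|I|$. Since $y$ vanishes to the left of $I$, we then have $\|y\|\le2\osc_ny\le2\cdot2^{-n\si}Sy$, and (iii) follows.
\end{proof}

The following theorem is our second main result.

\begin{theorem}\label{main2}
Assume {\bf(H1)} and {\bf(H2)}, and let $q\in(1,\infty)$ with $q\le r$.
\begin{itemize}
\item[{\rm(i)}] For every interval $I\subset(0,\tau)$, every $f\in L^q(I;X)$ and every $g\in\F_q(I;U)$, the problem
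\[
\partial Jz+L(\cdot)z=f,\qquad Gz=K(\cdot)Mz+g
\]
has a unique solution $z\in{\rm MR}_q(I)$. This solution belongs to $\E_q(I)$.
\item[{\rm(ii)}] We have $\calA(\cdot)\in\MR_q(0,\tau)$. Moreover, for $f\in L^q(0,\tau;X)$ and $x_0\in D(\calA(0))$, problem \eqref{nCP} has a unique solution $x\in W^{1,q}(0,\tau;X)$ with $x(0)=x_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $K_0\in\calL(Y,U)$. By \eqref{leibniz}, H\"older's inequality and Lemma \ref{embedding}(iii),
\begin{equation}\label{multiplier}
\|(K-K_0)y\|_{\F_q}\lesssim\big(\sup\nolimits_I\|K-K_0\|+|I|^\delta\big)\|y\|_{\F_q}.
\end{equation}
In particular, $\calT z:=(\partial Jz+L(\cdot)z,\,Gz-K(\cdot)Mz)$ defines a bounded operator from $\E_q(I)$ to $L^q(I;X)\times\F_q(I;U)$.

Fix $t_0\in[0,\tau]$, and write $L_0:=L(t_0)$, $K_0:=K(t_0)$ and $G_0:=G-K_0M$. Let $\eps>0$ be small compared with the constants of the frozen system $\Sigma_0:=(J,L_0,G_0,M)$ that occur below. There are $\eta>0$ and a neighbourhood $O$ of $t_0$ in $[0,\tau]$ such that
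\[
\|K(t)-K_0\|\le\eps,\qquad\|L(t)\zeta-L_0\zeta\|\le\eps\|\zeta\|_Z+\eta\|J\zeta\|\qquad(t\in O).
\]

\emph{Step 1: after shrinking $O$, the operator $\calT$ is invertible for every interval $I\subset O$.}
Let $\calT_0$ be the operator with $L_0,K_0$ in place of $L(\cdot),K(\cdot)$. By Theorem \ref{frozen}, its inverse is bounded independently of $I$. From \eqref{multiplier} and $\|Jz\|_q\le|I|\,\|\partial Jz\|_q$ we get
\[
\|\calT-\calT_0\|\lesssim\eps+\eta|I|+|I|^\delta .
\]
So a Neumann series applies.

\emph{Step 2: if $I\subset O$, $z\in{\rm MR}_q(I)$ and $Gz=K(\cdot)Mz$, then $z\in\E_q(I)$.}
Put $y:=Mz$, so that $G_0z=(K-K_0)y$. We apply Proposition \ref{trace} to a normalized shift of $\Sigma_0$. Together with \eqref{leibniz}, it gives
\[
\osc_jy\le e_j+c\,\eps\osc_jy+c\,(\osc_j^\circ K)\|y\|,\qquad[e_j]_q<\infty .
\]
We may assume $c\eps\le\frac12$. As $\osc_jy$ is finite a.e., we obtain
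\begin{equation}\label{absorbed}
\osc_jy\le2e_j+2c\,(\osc_j^\circ K)\|y\| .
\end{equation}
By Lemma \ref{embedding}(i) and (ii), with $F=2\sup_j2^{j\si}e_j$, we have $y\in L^{\tilde q}(I;Y)$. Hence $(S^\circ K)\|y\|\in L^q(I)$, and \eqref{absorbed} shows that $y\in\F_q(I;Y)$. Finally $Gz=Ky\in\F_q(I;U)$ by \eqref{multiplier}.

\emph{Step 3: for some $\la>0$, the operators $\Gamma(t):=(\la J+L(t),\,G-K(t)M)$, $t\in O$, have uniformly bounded and strongly measurable inverses.}
Give $Z$ and $X\times U$ the equivalent norms
\[
\|\zeta\|_Z+\la\|J\zeta\|+\la^\si\|M\zeta\|\qquad\text{and}\qquad\|f\|+\la^\si\|u\| .
\]
We have $\|\zeta\|_Z\lesssim\|J\zeta\|+\|L_0\zeta\|+\|G_0\zeta\|$. Together with \eqref{pointwise} for the shift of $\Sigma_0$, this shows that $\Gamma(t_0)^{-1}$ is bounded in these norms, uniformly for large $\la$. Also $\|\Gamma(t)-\Gamma(t_0)\|\le\eps+\eta/\la$. For large $\la$, a Neumann series proves the claim.

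\emph{Step 4: proof of {\rm(i)}.}
By compactness, there is $\ell>0$ such that the conclusions of Steps 1--3 hold on every interval of length at most $\ell$. Let $I=(a,b)$. A solution $z\in{\rm MR}_q(I)$ of the homogeneous problem vanishes on $I\cap(a,a+\ell)$ by Steps 2 and 1. By induction it vanishes on $I$. This proves uniqueness.

Step 1 also gives a solution on $I\cap(a,a+\ell)$. Suppose that $z\in\E_q(a,s)$ is a solution on $(a,s)$, where $a+\ell\le s<b$. Take a smooth function $\chi$ with $\chi=1$ on $(-\infty,s-\ell/2]$ and $\chi=0$ on $[s-\ell/4,\infty)$. Then $\chi z$, extended by zero, belongs to $\E_q(I)$. Indeed, on $(a,s)$ this follows from \eqref{leibniz}, and for $t\ge s$ only the finitely many indices with $2^{-j}>\ell/4$ contribute to $S$. The residual $(f,g)-\calT(\chi z)$ vanishes on $(a,s-\ell/2)$. By Step 1, it equals $\calT v$ on $I':=I\cap(s-\ell/2,s+\ell/2)$ for some $v\in\E_q(I')$. Then $\chi z+v$ is a solution of class $\E_q$ on $I\cap(a,s+\ell/2)$. Finitely many such steps cover $I$.

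\emph{Step 5: proof of {\rm(ii)}.}
If $z$ is the solution from (i) with $g=0$, then $x=Jz$ solves \eqref{nCP}. Conversely, let $x\in W^{1,q}(I;X)$ solve \eqref{nCP} with $x(a)=0$. Let $z(t)$ be the element of $\ker(G-K(t)M)$ with $Jz(t)=x(t)$. Locally in $t$ we have
\[
z(t)=\Gamma(t)^{-1}\big(\la x(t)+f(t)-\dot x(t),\,0\big).
\]
So $z\in{\rm MR}_q(I)$ by Step 3, and uniqueness follows from (i).

Finally, let $x_0=J\zeta_0$ with $G\zeta_0=K(0)M\zeta_0$. The function $g:=(K(\cdot)-K(0))M\zeta_0$ belongs to $\F_q(0,\tau;U)$ because $q\le r$. Let $v$ be the solution from (i) with data $(f-L(\cdot)\zeta_0,\,g)$. Then $x=J(\zeta_0+v)$ solves \eqref{nCP} with $x(0)=x_0$.
\end{proof}

We say that $K$ \emph{has modulus} $\om$ if $\om:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, $\om(0)=0$, and $\|K(t)-K(s)\|\le\om(|t-s|)$. In this case $\osc_j^\circ K\le\om(2^{-j})$. Hence $S^\circ K$ is bounded if $(2^{j\si}\om(2^{-j}))_j\in\ell^\theta$, which is equivalent to
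\begin{equation}\label{dini2}
\int_0^1\Big(\frac{\om(t)}{t^\si}\Big)^\theta\,\frac{dt}{t}<\infty .
\end{equation}
For $\al=1/\theta$ this is \eqref{dini}. Remark \ref{realization} and Theorem \ref{main2} with $r=\infty$ therefore give the following result.

\begin{corollary}\label{cor-dini}
Let $\theta\in(1,\infty)$ and let $(A,B,C,H)$ be an $L^\theta$-well-posed system with $A\in\MR$. Assume that $K(t)$ is an admissible feedback for each $t\in[0,\tau]$, and that $K$ has a modulus satisfying \eqref{dini}. Then $A^{K(\cdot)}\in\MR_q(0,\tau)$ for every $q\in(1,\infty)$.
\end{corollary}

We now show that the assumptions on the time regularity of $K$ are optimal within the class of all systems.

\begin{theorem}\label{sharp}
There is an $(\al,\theta)$-admissible boundary system with $U=Y=\C$, $A\in\MR$ and $H=0$ which has the following properties.
\begin{itemize}
\item[{\rm(i)}] Let $K\in C[0,\tau]$ and $1/\si<q<\infty$. Then \eqref{nCP} has a solution in $W^{1,q}(0,\tau;X)$ for all $f\in L^q(0,\tau;X)$ and all initial values in $D(\calA(0))$ if and only if $S^\circ K\in L^q(0,\tau)$.
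\item[{\rm(ii)}] For every concave modulus $\om$ violating \eqref{dini2}, there is a real function $K$ with modulus $\om$ such that $\calA(\cdot)\notin\MR_q(0,\tau)$ for every $q\in(1,\infty)$.
\end{itemize}
For $\al=1/\theta$, this system is $L^\theta$-well-posed and every scalar is an admissible feedback.
\end{theorem}

\begin{proof}
Let $X:=\C\times\ell^\theta$, with elements $(\xi,x)$ where $x=(x_j)_{j\ge0}$. Define
\[
A(\xi,x):=\big(0,(2^jx_j)_j\big),\qquad Bu:=\big(0,(2^{j\si}u)_j\big),\qquad C(\xi,x):=\xi,\qquad H:=0,
\]
with $A$ on its maximal domain, and use Remark \ref{realization}. Young's inequality in each coordinate shows that $A$ has maximal $L^\theta$-regularity. The operator $C$ is bounded. The $j$-th coordinate of $\int_0^1\T_{-1}(t)Bu(t)\,dt$ is $\int_0^1(2^jt)^\si e^{-2^jt}\,t^\al u(t)\,\frac{dt}{t}$. So \eqref{weighted} follows from Schur's test. The last assertion of the theorem holds because $H=0$. For $f=(f_0,0)$, problem \eqref{nCP} reads
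\begin{equation}\label{model}
\dot\xi=f_0,\qquad \dot x_j+2^jx_j=2^{j\si}K\xi\quad(j\ge0).
\end{equation}

We claim that if $g\in C[0,\tau]$ and $x\in W^{1,q}(0,\tau;\ell^\theta)$ satisfy $x(0)=0$ and $\dot x_j+2^jx_j=2^{j\si}g$ for all $j$, then $g\in\F_q(0,\tau;\C)$. To see this, put $p_j:=2^{j\al}x_j$. Then
\[
g-p_j=2^{-j}\dot p_j=2^{-j\si}\dot x_j .
\]
Hence $g=\sum_jg_j$ in $L^q$, where $g_0:=p_0$ and $g_j:=p_j-p_{j-1}$. For $j\ge1$ we have $|g_j|+2^{-j}|\dot g_j|\lesssim2^{-j\si}(|\dot x_j|+|\dot x_{j-1}|)$. The claim follows from Lemma \ref{decomp}(i).

(i) Sufficiency is Theorem \ref{main2} with $r=q$. For necessity, take $f=0$ and the initial value $(1,(2^{-j\al}K(0))_j)$, which lies in $D(\calA(0))$. Then $\xi=1$, and the claim applies to $x-x(0)$ with $g=K-K(0)$.

(ii) Let $s_j$ be the slope of the chord of $\om$ over $[2^{-j-1},2^{-j}]$ for $j\ge0$, and let $s_{-1}:=0$. By concavity, $c_j:=2^{-j}(s_j-s_{j-1})\ge0$. Comparing derivatives, we see that
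\[
\tilde\om(h):=\sum_{j\ge0}c_j\min\{1,2^jh\}
\]
is the piecewise linear interpolant of $\om$ at the points $2^{-j}$, continued by the constant $\om(1)$. Hence $\tilde\om\le\om$ and $\sum_jc_j<\infty$, and the function
\[
K(t):=\frac12\sum_{j\ge0}c_j\cos(2^jt)
\]
has modulus $\om$. Moreover,
\[
2^{n\si}\om(2^{-n})=\sum_{j\ge0}2^{j\si}c_j\cdot2^{(n-j)\si}\min\{1,2^{j-n}\}.
\]
Since \eqref{dini2} fails, Young's inequality shows that $(2^{j\si}c_j)_j\notin\ell^\theta$.

Suppose that $\calA(\cdot)\in\MR_q(0,\tau)$ for some $q$. Take $f_0=1$ and zero initial data in \eqref{model}. Then $\xi(t)=t$, and the claim shows that $t\mapsto tK(t)$ belongs to $\F_q$. Fix $\chi\in C_c^\infty(0,\tau)$ with $\int\chi=1$. By \eqref{leibniz}, $g:=\chi K\in\F_q$. Since $\widehat\chi(\rho)=O(|\rho|^{-1})$, we have
\[
\widehat g(2^j):=\int g(t)e^{-i2^jt}\,dt=\tfrac14c_j+O(2^{-j}).
\]
For large $j$, the function $\av_jg$ is supported in $(0,\tau)$. Its Fourier transform at $2^j$ is $\widehat g(2^j)\int_0^1e^{-ih}dh$, and the last integral differs from $1$. Thus
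\[
|\widehat g(2^j)|\lesssim\|g-\av_jg\|_1\le\|\osc_jg\|_1 .
\]
By Minkowski's inequality, the $\ell^\theta$-norm of $(2^{j\si}\|\osc_jg\|_1)_j$ is at most $\|Sg\|_1<\infty$. As $\si<1$, we obtain $(2^{j\si}c_j)_j\in\ell^\theta$, which is a contradiction.
\end{proof}

\begin{remark}
Non-autonomous forms fit into this setting. Let $V\hookrightarrow X\hookrightarrow V'$ be a Gelfand triple of Hilbert spaces, and let $\mathfrak A(t)\in\calL(V,V')$ be coercive. Take $U=V'$ and $Y=V$, let $A$ be the part of $\mathfrak A(0)$ in $X$, let $B$ and $C$ be the natural inclusions, and put
\[
H(\la):=(\la+\mathfrak A(0))^{-1},\qquad K(t):=\mathfrak A(0)-\mathfrak A(t).
\]
The usual energy estimates give $(\frac12,2)$-admissibility. Each $K(t)$ is a feedback, because $(\Id-K(t)H(\la))^{-1}=\Id+K(t)(\la+\mathfrak A(t))^{-1}$. Moreover, $\calA(t)$ is the part of $\mathfrak A(t)$ in $X$. So Theorem \ref{main2} gives maximal $L^q$-regularity for all $q\in(1,\infty)$ if $\mathfrak A(\cdot)$ has a modulus with $\int_0^1\om(t)^2t^{-2}dt<\infty$. This is implied by the condition $\int_0^1\om(t)t^{-3/2}dt<\infty$ of \cite{HO15}. It is consistent with the counterexamples for $\om(t)=\sqrt t$ in \cite{F17,N26}.
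\end{remark}

\section{Examples}\label{sec:6}

We discuss two heat equations. In the first, the feedback has the same order as the unperturbed boundary condition. The second shows that admissibility cannot be replaced by the corresponding resolvent estimate.

\subsection{A heat equation with a rough non-local oblique derivative condition}
Let $n\ge2$ and $p\in(1,\infty)$. We write the points of $\R^n_+$ as $(x',y)$ with $y>0$, and we take
\[
X=L^p(\R^n_+),\qquad U=L^p(\R^{n-1}),\qquad Y=U\times U^{n-1},\qquad\theta=p,\qquad\al=\frac12+\frac1{2p}.
\]
Let $A=-\Delta$ with Neumann conditions. Put $P_\la:=(\la-\Delta_{x'})^{1/2}$ and $D_\la u:=P_\la^{-1}e^{-yP_\la}u$. On $Z:=D(A)\oplus D_1U$, let $J$ be the inclusion into $X$, and let
\[
L\zeta:=-\Delta\zeta,\qquad G\zeta:=-\partial_y\zeta|_{y=0},\qquad M\zeta:=(\zeta,\nabla_{x'}\zeta)|_{y=0}.
\]
Then $H(\la)=(P_\la^{-1},\nabla_{x'}P_\la^{-1})$. By Mikhlin's theorem, $\|P_\la^{-1}\|\lesssim|\la|^{-1/2}$ for $\operatorname{Re}\la>0$, and
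\[
c_p:=\sup_{\operatorname{Re}\la>0}\|\nabla_{x'}P_\la^{-1}\|<\infty .
\]
The Neumann heat kernel of the half-line, with one argument at the boundary, is $(\pi t)^{-1/2}e^{-y^2/4t}$. Also $\|\nabla_{x'}e^{t\Delta_{x'}}\|\lesssim t^{-1/2}$ on $U$. Hence, for $f\in X$ and $0<t\le1$,
\[
t^\al\|C\T(t)f\|\lesssim\int_0^\infty\Big(\frac y{\sqrt t}\Big)^{1-1/p}e^{-y^2/4t}\;y^{1/p}\|f(\cdot,y)\|_U\,\frac{dy}y .
\]
Likewise, the function $v:=\int_0^1\T_{-1}(t)Bu(t)\,dt$ satisfies
\begin{equation}\label{heat-B}
y^{1/p}\|v(\cdot,y)\|_U\lesssim\int_0^1\Big(\frac y{\sqrt t}\Big)^{1/p}e^{-y^2/4t}\;t^\al\|u(t)\|_U\,\frac{dt}t .
\end{equation}
In the variables $y$ and $\sqrt t$, both right-hand sides are convolutions on the multiplicative group $(0,\infty)$ with bounded integrable kernels. By Young's inequality, the system is $(\al,p)$-admissible.

Now consider the problem
\[
\partial_tz-\Delta z=f\ \text{ in }\R^n_+,\qquad-\partial_yz=K_1(t)z+K_2(t)\nabla_{x'}z\ \text{ on }\{y=0\},
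\]
where $K_1(t)\in\calL(U)$, $K_2(t)\in\calL(U^{n-1},U)$ and $c_p\|K_2(t)\|<1$. Each $K(t)=(K_1(t),K_2(t))$ is a feedback, by a Neumann series. According to Theorem \ref{main2}, the problem has maximal $L^q$-regularity in $L^p(\R^n_+)$ for all $q\in(1,\infty)$, provided that $K$ has a modulus with
\[
\int_0^1\om(t)^p\,t^{-(p+1)/2}\,dt<\infty .
\]
The operators $K_1(t)$ and $K_2(t)$ need not be local, and no regularity in $x'$ is required.

\subsection{A heat equation with a feedback satisfying only the Weiss condition}
Let $1<p<2$, $\al=\frac12+\frac1{2p}$ and $\theta=1/\al$. Take $X=L^p(0,\pi)$, $U=Y=\C$ and $Z=\{\zeta\in W^{2,p}(0,\pi):\zeta'(\pi)=0\}$. Let $J$ be the inclusion, and put
\[
L\zeta:=-\zeta'',\qquad G\zeta:=-\zeta'(0),\qquad M\zeta:=\sum_{k\ge1}4^{k\al}\int_0^\pi\zeta(y)\cos(2^ky)\,dy .
\]
Integration by parts gives
\[
(\la+4^k)\int_0^\pi\zeta(y)\cos(2^ky)\,dy=G\zeta+\int_0^\pi(\la\zeta+L\zeta)(y)\cos(2^ky)\,dy .
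\]
Since $\al<1$, it follows that $M$ is bounded on $Z$, and that
\[
MR_\la f=\sum_{k\ge1}\frac{4^{k\al}}{\la+4^k}\int_0^\pi f(y)\cos(2^ky)\,dy,\qquad H(\la)=\sum_{k\ge1}\frac{4^{k\al}}{\la+4^k}.
\]
Therefore
\[
\|C(\la+A)^{-1}\|+|H(\la)|\lesssim|\la|^{-(1-1/\theta)}\qquad(\operatorname{Re}\la>0).
\]
In particular, $C$ satisfies the Weiss resolvent condition, which is the necessary condition for $L^\theta$-admissibility obtained by taking Laplace transforms.

The Neumann heat kernel of $(0,\pi)$ at $(0,y)$ is $O(t^{-1/2}e^{-y^2/4t})$ for $t\le1$. So \eqref{heat-B} holds here too. As $\theta\le p$, Young's inequality shows that $B$ is $L^\theta$-admissible. The input-output map $\mathcal F$ is the convolution with the integrable function $\sum_k4^{k\al}e^{-4^kt}$. Thus $\mathcal F$ is bounded on $L^\theta(0,\tau)$, and $\Id-\mathcal F$ has a bounded causal inverse. Finally, $A\in\MR$. So $K=1$ meets all the hypotheses of Theorem \ref{main1}, with the admissibility of $C$ replaced by the Weiss condition. By Remark \ref{only-resolvent}, $-A^K$ generates an analytic semigroup.

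We show that $A^K\notin\MR$. Otherwise, by \cite{We01}, the operators $\la(\la+A^K)^{-1}$ and $\la(\la+A)^{-1}$ would form an $\mathcal R$-bounded family for large $\la>0$. Let $N_k$ be their difference at $\la=4^k$. On $L^p$, $\mathcal R$-boundedness means that for some $k_0$, all $m$ and all $f_k\in X$,
\[
\Big\|\Big(\sum_{k=k_0+1}^{k_0+m}|N_kf_k|^2\Big)^{1/2}\Big\|_p\lesssim\Big\|\Big(\sum_{k=k_0+1}^{k_0+m}|f_k|^2\Big)^{1/2}\Big\|_p .
\]
Take $f_k(y)=\cos(2^ky)$. The right-hand side is $O(m^{1/2})$. By \eqref{RK},
\[
(N_kf_k)(y)=\frac\pi4\,\frac{4^{k\al}}{1-H(4^k)}\,\frac{\cosh(2^k(\pi-y))}{2^k\sinh(2^k\pi)}.
\]
For large $k$, this is at least a constant times $2^{k/p}$ on $(2^{-k-1},2^{-k})$. These intervals are disjoint, so the left-hand side is at least a constant times $m^{1/p}$. This is impossible for $p<2$.

The existence of analytic semigroups on $L^p$ without maximal regularity goes back to Kalton and Lancien \cite{KL00}. The present example shows that Theorem \ref{main1} needs more than the resolvent estimates that preserve analyticity.

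\section*{Data availability statement}
No data were used in this work.

\end{document}
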